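# Two-Way Complexity of Relational Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** A miniKanren program for multiplication can be run backwards to factor a number. We ask how cheap the two runs can be made by choosing the best possible program. We consider the core language, binary numerals, and the cost of the full search. We prove, without complexity assumptions, that every program which multiplies in polynomial time needs $N^{1/2-o(1)}$ steps on average to factor numbers of magnitude $N$. For such programs the exponent of trial division is therefore optimal. We also prove that every program needs $N^{\Omega(1)}$ steps on average in at least one direction. Finally, we construct a single program that runs in both directions at cost $N^{1/3+o(1)}$, scheduling included.

## 1 Introduction

The languages of the miniKanren family [4] allow one program to be run in several directions. The standard illustration is multiplication: given two factors the program returns their product, and given a product it returns all pairs of factors [8].

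Rozplokhas and Boulytchev [16] developed a framework for estimating the cost of each such run. For multiplication of Peano numbers with product $N$, they derive on the order of $N$ search steps forwards and $N^2$ backwards. Their framework analyzes a given program. It does not say how far the estimates could be lowered by writing a better one, in particular one that uses binary numerals.

As an example, consider the two programs in Fig. 1. The first wraps an ordinary multiplication algorithm and runs forwards in $\mathrm{polylog}\,N$ steps. The second wraps the factoring algorithm of [7] and runs backwards in $N^{1/5+o(1)}$ steps. Each diverges in the other direction. So does their disjunction, since a full search exhausts both disjuncts.

```
mul_fwd = λ x y z . fresh r . times x y r ∧ z ≡ r
mul_bwd = λ x y z . fresh l . factorizations z l ∧ member Pair(x, y) l
```

*Fig. 1. Two one-way multipliers. The relations `times` and `factorizations` simulate deterministic algorithms.*

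This paper shows that no program in core miniKanren combines these two costs. For the full search on binary numerals we prove the following.

- If the average forward cost is $N^{o(1/\log\log N)}$, and in particular if it is polynomial in the number of digits, then the average backward cost is at least $N^{1/2-o(1)}$ (Theorem 1).
- For every program, one of the two average costs is $N^{\Omega(1)}$ (Theorem 2).
- For every rational $\varphi\in[0,1/3]$, one program has forward cost at most $N^{\varphi}\,\mathrm{polylog}\,N$ and backward cost at most $N^{(1-\varphi)/2+o(1)}$ (Theorem 3).

The model and its restrictions are stated in Section 2. We then reduce the lower bounds to a question about tables of products (Section 3), answer that question (Section 4), and construct the programs (Section 5). All proofs are collected in Appendix A.

## 2 Background: Search Cost and Multipliers

We recall the semantics of [16, 17]. Goals are built from equalities of terms, $\wedge$, $\vee$, `fresh`, and calls of relations. An *environment* $e$ consists of a substitution and a counter of allocated variables. A *state* is a task $\langle g,e\rangle$, a sum $s_1\oplus s_2$, or a product $s\otimes g$. One step acts as follows.

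- A task for an equality stops. If the terms are unifiable, it delivers the updated environment as an answer.
- A task for `fresh` or for a call proceeds to the instantiated body.
- Tasks for $g_1\vee g_2$ and $g_1\wedge g_2$ become $\langle g_1,e\rangle\oplus\langle g_2,e\rangle$ and $\langle g_1,e\rangle\otimes g_2$.
- A sum makes a step in its left component, passes on any answer, and swaps the components.
- A product $s\otimes g$ makes a step $s\to s'$. It becomes $\langle g,e\rangle\oplus(s'\otimes g)$ if this step delivers $e$, and $s'\otimes g$ otherwise.

Stopped components are deleted.

The measure $d(s)$ is the number of steps until $s$ stops, or $\infty$ if it never does. The *scheduling factor* $t(s)\ge d(s)$ charges each step the height of the leftmost branch of the current state. We use three published facts.

1. The ground instances of the answers to a call $R(\alpha_1,\dots,\alpha_k)$ with distinct free variables form exactly the denotation $[\![R]\!]$ [17, Theorems 1 and 2].
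2. Neither measure changes when ground arguments are moved from the call into the substitution [16, Section 4].
3. For terminating states, $d(s_1\oplus s_2)=d(s_1)+d(s_2)$ and [16, Section 3]
$$t(s_1\oplus s_2)=t(s_1)+t(s_2)+\min\{2d(s_1)-1,\ 2d(s_2)\}.\tag{1}$$

As in [8], a positive integer is represented by its *numeral*: the list of its bits, least significant first, ending in 1. We write $\mathcal N_n$ for the set of integers in $[2^{n-1},2^n)$. Logarithms are binary.

**Definition 2.1.** A *multiplier* is a program with a relation $\mathit{mul}^o$ such that, for all numerals, $(x,y,z)\in[\![\mathit{mul}^o]\!]$ iff $xy=z$.

- Its *forward cost* $F(n)$ is the average of $d$ over the calls with ground $x,y\in\mathcal N_n$ and free $z$.
- Its *backward cost* $B(n)$ is the average of $d$ over the calls with ground $z\in\mathcal N_{2n}$ and distinct free $x,y$.

Thus $N=4^n$ is the magnitude of the product, and trial division corresponds to $2^n$ steps.

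Our lower bounds have two restrictions, both shared with [16]: the language is the core one described above, and the cost is that of the full search. The analysis in [16] additionally requires disjunctive normal form (DNF), termination, and ground and unique answers for all calls. Our lower bounds need none of these four conditions. Our programs satisfy all of them in both directions.

## 3 Patterns and Tables

A pure program cannot test whether an argument is ground. Consequently, its runs in all directions are parts of one tree. By a *pattern* we mean the set of ground instances of a triple of terms.

**Lemma 3.1.** *For every multiplier there is a rooted tree, with at most two children per node and a pattern $P_v$ at each node $v$, such that:*

1. *the pattern of a child is contained in that of its parent;*
2. *$[\![\mathit{mul}^o]\!]$ is the union of the patterns of certain leaves, called answer leaves;*
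3. *for a forward or backward call, $d$ is at least the number of inner nodes whose pattern contains a triple with the given ground arguments.*

The difficulty for a program is that patterns are coarse. A node that leads to several correct products also admits many incorrect ones, and the runs on their inputs must visit it.

To measure this effect, let $G\subseteq\mathcal N_n^2$ be a nonempty set of pairs with products in $\mathcal N_{2n}$. Its *table* has one row of $4n$ bits, $(x,y,xy)$, for each pair. Let $c_{xy}(G)$ be the number of distinct non-constant columns among the first $2n$, and $c_z(G)$ the corresponding number among the last $2n$.

The *hull* of $G$ consists of all rows that agree with the constant columns of the table and have equal bits wherever the table has equal columns. These are the binary instances of the least general generalization of the rows [14, 15].

**Lemma 3.2.** *A pattern that contains the rows of $G$ contains its hull. The hull projects onto $2^{c_{xy}(G)}$ pairs in $\mathcal N_n^2$ and onto $2^{c_z(G)}$ numbers in $\mathcal N_{2n}$.*

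Cutting the tree into pieces with about $2^k$ products each now removes the program from the problem.

**Lemma 3.3.** *Let $n$ exceed an absolute constant, let $k$ be an integer with $\sqrt n\le k\le 2n-5$, and let at most $4^n/64$ pairs be declared exceptional. For every multiplier with finite $F(n)$ and $B(n)$, there is a set $G$ of $2^k$ non-exceptional pairs in $\mathcal N_n^2$, with products in $\mathcal N_{2n}$, such that*
$$c_{xy}(G)\le k+\log F(n)+8,\qquad c_z(G)\le k+\log B(n)+8 .$$

Informally, a program that is fast in both directions yields a table in which both halves have hardly more distinct columns than are needed to tell the rows apart.

## 4 Lower Bounds via Column Counting

Flipping bit $i$ of $x$ changes the product by $\pm2^iy$, which for typical $y$ disturbs a stretch of $n$ bits. We therefore expect about $n$ distinct product columns even when the factors vary little.

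There are two obstacles. The program may choose $G$ depending on $y$. It may also unify unknown bits with one another, and it can do so in $2^{\Theta(n\log n)}$ ways, too many for a union bound over an $n$-bit number $y$. We overcome both by extracting from $G$ a few rows that have a short description.

Bit $j$ of an integer $u$ is $\lfloor u/2^j\rfloor\bmod 2$. The *columns* of a family of integers are formed by their bits at positions $0,\dots,2n-1$. Let $v_2$ denote the 2-adic valuation, and put $r=256\lceil\log(32n)\rceil$.

**Definition 4.1.** A *probe* is a sequence of $r$ integer pairs $(a_h,b_h)$ whose valuations $i_h=v_2(a_h)$ are smaller than $n$ and pairwise at least 5 apart. Its *spread* is $\max i_h-\min i_h$.

**Lemma 4.1.** *Fix a probe of spread $\lambda$, an integer $x$, and an integer $p\ge1$. The fraction of $y\in[0,2^n)$ for which the $r$ products $(x+a_h)(y+b_h)$ have at most $n-\lambda-4-40rp$ distinct columns is at most $3\cdot2^{-rp/128}$.*

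If $c_{xy}(G)$ is close to $\log|G|$, then $G$ contains a pair together with its shifts by a probe from a small family. This gives the main theorem.

**Theorem 1.** *There is an absolute constant $C$ such that, for every multiplier and every $n\ge2$ with $F(n)<\infty$,*
$$\log B(n)\ \ge\ n-C\sqrt{n\,\log n\,\log\big(nF(n)\big)} .$$
*In particular, polynomial $F$ implies $B(n)\ge2^{\,n-O(\sqrt n\log n)}$, and $\log F(n)=o(n/\log n)$ implies $B(n)\ge 2^{\,n-o(n)}$.*

Theorem 1 still allows a program that is subexponential in both directions. To exclude it we use larger tables, in which many bits of one factor vary independently.

**Lemma 4.2.** *For every $\varepsilon\in(0,1/10)$ there is $\delta\in(0,\varepsilon]$ such that all but $o(2^n)$ numbers $y\in[0,2^n)$ have the following property.*

*Let $m=\lceil\varepsilon n\rceil$. Let $I\subseteq[0,n)$ consist of at least $2m$ positions, and let $i_-$ and $i_+$ be its $m$-th smallest and $m$-th largest elements. Let $X\subseteq[0,2^n)$ consist of at least $2^{|I|-\delta n}$ numbers that agree at all positions outside $I$. Then the products $xy$, $x\in X$, have at least $n+i_+-i_--\varepsilon n$ distinct columns.*

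**Theorem 2.** *There are absolute constants $c>0$ and $n_0$ such that $\max\{F(n),B(n)\}\ge2^{cn}$ for every multiplier and every $n\ge n_0$.*

The constants in both theorems are independent of the program. The bounds hold even for a program whose text lists the factorizations of all $2n$-bit numbers, so they do not stem from the hardness of factoring. Since they concern $d$, they would also survive the removal of all scheduling overhead.

## 5 Tightness

We describe programs by means of *checkers*. A checker is a deterministic multitape Turing machine with a cursor on each of three bit lists. It can read the bit under a cursor or rewind a cursor. It can also advance a cursor, learning only whether the list has ended. It may accept only after seeing every bit and every list end.

When some arguments are free, the *run tree* of the checker forks whenever it inspects a part of a free argument for the first time.

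**Lemma 5.1.** *Every checker translates into a DNF program that defines the accepted triples. If the run tree for a forward or backward call has finite size $S$, then this call has $d=O(S)$ and $t=O(S\log(2S))$, and all calls encountered have ground and unique answers.*

The basic checker reads the shorter factor and then verifies the product from its low end, which amounts to trial division when run backwards. To do better, a checker can read $f$ bits of the product before it is able to verify them. This costs a factor $2^f$ forwards and saves a factor $2^{f/2}$ backwards.

**Theorem 3.** *For every rational $\varphi\in[0,1/3]$ there is a multiplier, satisfying the four conditions of [16] in both directions, such that*

- *every forward call with product $N\ge2$ has $t\le N^{\varphi}\,\mathrm{polylog}\,N$;*
- *the backward call on $N$ has $t\le N^{(1-\varphi)/2+o(1)}$.*

| Multiplier | Forwards | Backwards |
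|---|---|---|
| Theorem 3, $\varphi=0$ | $\mathrm{polylog}\,N$ | at most $N^{1/2+o(1)}$ |
| Any with this forward cost | $N^{o(1/\log\log N)}$ | at least $N^{1/2-o(1)}$ |
| Theorem 3, $\varphi=1/3$ | at most $N^{1/3+o(1)}$ | at most $N^{1/3+o(1)}$ |

*Fig. 2. The first and last rows bound worst-case $t$. The middle row concerns average $d$.*

As Fig. 2 shows, the best backward exponent among polynomial-time multipliers is exactly $1/2$, for both $d$ and $t$. The hypothesis of Theorem 1 is also nearly sharp. Its conclusion holds when $\log F(n)=o(n/\log n)$, and for every fixed $\varepsilon>0$ it can fail when $\log F(n)\le\varepsilon n$.

## 6 Related Work

The closest works are [16], which supplies the cost model, and that of Kiselyov, Byrd, Friedman and Shan [8], who construct pure binary arithmetic and prove its termination without mode restrictions. Our checker follows [8] in bounding the lengths of the arguments against one another. We know of no published lower bound that applies to all pure multiplication programs.

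It is well known in practice that a conjunct order which suits one direction can be slow in another. The remedies include specialization to a direction [19] and reordering conjuncts at run time [12]. Our results show that, for multiplication, no rewriting into a single core program can match the two specialized programs.

Exponential lower bounds are known in other restricted models, such as ordered binary decision diagrams for multiplication [2] and myopic backtracking on satisfiable formulas [1]. In our model the internal computation is unrestricted, and the cost comes from sharing one search tree between two directions. A shortage of random bits similar to ours arises in the rigidity of random Toeplitz matrices [5].

Several of our tools are classical. Lemma 3.1 is a counting form of the lifting lemma [11]. Lemma 4.2 uses Riesz products in the manner of Chang's lemma [3]. Simulating machines by Horn clauses goes back to Tärnlund [18]. The linear congruence behind Theorem 3 is adapted from Lenstra's work on divisors in residue classes [10].

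## 7 Discussion and Future Work

The restriction to full search is essential. Under interleaving, the disjunction of the programs in Fig. 1 delivers each answer within about twice the steps of the better program, although it never stops.

Our proofs do not cover disequality constraints, which make patterns more expressive, or conjunctions that choose their order at run time. The backward cost is an average over all numbers of a given length, and we do not prove the same bound for products of two primes.

The constant $c$ obtained in Theorem 2 is very small. The best exponent attainable in both directions at once is thus positive and at most $1/3$. We leave open whether $F(n)B(n)^2\ge N^{1-o(1)}$ for every multiplier, which would make all of Theorem 3 optimal.

## A Proofs

We use two facts throughout.

*Bounded differences* [13]. Suppose a function of $S$ independent variables changes by at most $\ell$ when one variable changes. Then it deviates from its mean by at least $u$ in a given direction with probability at most $\exp(-2u^2/(S\ell^2))$.

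*Pairing.* If a set $J$ of positions carries at most $|J|-2q$ distinct columns, it contains at least $q$ disjoint pairs of positions with equal columns. Indeed, a column occurring $u$ times gives at least $(u-1)/2$ pairs.

### Proof of Lemma 3.1

A *configuration* $(\Gamma,e)$ consists of a list of goals and an environment. If $\Gamma$ is empty, it has no children. Otherwise its children are determined by the first goal.

- An equality is removed and $e$ is updated. There is no child if unification fails.
- A conjunction is replaced by its two conjuncts.
- A disjunction gives two children, one for each disjunct.
- A `fresh` goal or a call is replaced by its instantiated body, with the counter updated as in the semantics.

Associate a multiset of configurations with a state by
$$\begin{aligned}
\Phi(\langle g,e\rangle,\Gamma)&=\{(g:\Gamma,e)\},\\
\Phi(s_1\oplus s_2,\Gamma)&=\Phi(s_1,\Gamma)\uplus\Phi(s_2,\Gamma),\\
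\Phi(s\otimes g,\Gamma)&=\Phi(s,g:\Gamma),
\end{aligned}$$
and let $\Phi$ be empty for a stopped state.

Consider a step $s\to s'$. Take $\Phi(s',\Gamma)$, and add $(\Gamma,e)$ if the step delivers $e$. By induction on $s$, the result is obtained from $\Phi(s,\Gamma)$ by replacing one configuration with its children. For tasks this is the definition. For sums it is the induction hypothesis. For products it is the hypothesis with $g:\Gamma$ in place of $\Gamma$.

Hence the answers of a run are leaves of its tree of configurations. A terminating run spends exactly one step on each node with a nonempty goal list.

Take the tree for $\mathit{mul}^o(\alpha_1,\alpha_2,\alpha_3)$ with the empty substitution. At a node $v$ with substitution $\sigma_v$, let $P_v$ be the set of ground instances of $(\alpha_1,\alpha_2,\alpha_3)\sigma_v$. Property 1 is immediate, and property 2 is soundness and completeness.

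Now start the same goal with a substitution $\rho$ that supplies the ground arguments. Goal lists and counters along a path do not depend on the substitution. The path to $v$ therefore exists in the new tree iff its equalities have a solution extending $\rho$. Since $\sigma_v$ is their most general unifier, this holds whenever $P_v$ contains a triple with the given arguments. Property 3 follows. ∎

### Proof of Lemma 3.2

All rows, viewed as triples of lists, have the same shape. Let the rows of $G$ be instances of a term triple $\tau$. Another row is an instance iff it has the bits prescribed by $\tau$ and has equal subterms at the occurrences of each variable.

This is a conjunction of conditions, each saying that a bit equals a constant or that two bits are equal. Every such condition that holds throughout $G$ holds throughout the hull.

A row of the hull is specified by one free bit for each distinct non-constant column, and the leading bits of the three numerals are constant. This gives the claim about projections. ∎

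### Proof of Lemma 3.3

Call a pair *loose* if flipping at least one and at most $4\sqrt n$ bits of its row gives another correct product $(x+a,\ y+b,\ xy+c)$. In that case $(a,b)\ne(0,0)$ and $ay+bx+ab=c$. There are at most $(8n+1)^{4\sqrt n}$ possible triples $(a,b,c)$, and each equation has at most $2^n$ solutions in $\mathcal N_n^2$. So $o(4^n)$ pairs are loose.

The $4^n/16$ pairs with $x,y\ge\frac34 2^n$ have products in $\mathcal N_{2n}$. Let $W$ consist of those that are neither loose nor exceptional. Then $|W|\ge4^n/32\ge K$, where $K=2^k$. For each pair in $W$, put a token on one answer leaf whose pattern contains its row.

Every leaf receives fewer than $K$ tokens. Otherwise the table of its tokens has at least $k\ge\sqrt n$ distinct non-constant columns, and one of them occurs at most $4\sqrt n$ times. Flipping these positions in a row stays within the hull, and hence within $[\![\mathit{mul}^o]\!]$. This makes the pair loose.

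While at least $K$ tokens remain, choose a deepest node with at least $K$ remaining tokens in its subtree. It is an inner node, and its subtree has fewer than $2K$ remaining tokens. Form a group from $K$ of them and remove them all.

This yields groups $G_1,\dots,G_m$ at distinct nodes. Since $m\ge1$ and $|W|\le2Km+K$, we have $m\ge4^n/(96K)$. Summing Lemma 3.1(3) over all inputs and applying Lemma 3.2 gives
$$\sum_i2^{c_{xy}(G_i)}\le4^{n-1}F(n),\qquad \sum_i2^{c_z(G_i)}\le2^{2n-1}B(n).$$
The averages of the summands are at most $24KF(n)$ and $48KB(n)$. By Markov's inequality, some group is at most three times the average in both sums. It has the required properties. ∎

### Proof of Lemma 4.1

Let $y$ be uniform in $[0,2^n)$. Write the products as $xy+\Delta_h$, where $\Delta_h=a_hy+b_hx+a_hb_h$. Put
$$J=[\max i_h+4,\ \min i_h+n-1].$$
In the event under consideration, $J$ contains $20rp$ disjoint pairs $j'<j$ with equal columns.

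*Selecting tests.* A *test* is a triple $(h,j',j)$ with $j'<j$ in $J$. Two tests *clash* if their values of $j-i_h$ differ by less than 5, or their values of $j'-i_h$ do. Different tests with the same pair never clash.

Given a sequence of $p$ pairs, process them in order. For each, take the $r/2$ smallest indices $h$ whose tests clash with no test already taken. Call the sequence *admissible* if this is always possible. It then determines $S=rp/2$ tests.

Any $20rp=40S$ disjoint pairs yield an admissible sequence, with repetitions allowed. Indeed, for fixed $h$, each test already taken blocks at most 18 pairs, so fewer than half of the pairs are blocked. By averaging, some pair is unblocked for at least $r/2$ indices, and we append it.

*Guessing blocks.* Let $\mathrm{blk}_j(u)=\lfloor u/2^{j-4}\rfloor\bmod32$ be the five bits of $u$ ending at position $j$. Fix an admissible sequence and, for each position $j$ in it, a guess $\beta_j$ for $\mathrm{blk}_j(xy)$. There are at most $(32n)^{2p}\le2^{rp/128}$ such choices. Put
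$$Y_{h,j}=\big(\beta_j+\mathrm{blk}_j(\Delta_h)\big)\bmod32 .$$

Since $a_h$ is an odd multiple of $2^{i_h}$, the following hold.

- $Y_{h,j}$ depends only on bits $0,\dots,j-i_h$ of $y$.
- It is uniform conditionally on the bits below $j-i_h-4$.
- Flipping bit $j-i_h$ of $y$ flips its top bit.

For each selected test $\tau=(h,j',j)$ define three indicators. The indicator $X_\tau$ says that the top bits of $Y_{h,j}$ and $Y_{h,j'}$ differ. The indicator $U_\tau$ says that the four low bits of $Y_{h,j}$ are all 1, and $U'_\tau$ says the same of $Y_{h,j'}$.

Reveal the bits of $y$ in increasing order. As the tests do not clash, the $X_\tau$ are independent with mean $1/2$. Likewise the $U_\tau$ are independent with mean $1/16$, and so are the $U'_\tau$. No independence between the three families is needed.

*The estimate.* If the guesses are right, then $\mathrm{blk}_j(xy+\Delta_h)$ is $Y_{h,j}$ or $Y_{h,j}+1$ modulo 32. Adding 1 changes the top bit only when the four low bits are all 1. Equality of the paired columns therefore implies
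$$\sum_\tau X_\tau\le\sum_\tau U_\tau+\sum_\tau U'_\tau .$$
This requires the first sum to be at most $3S/8$, or one of the others to be at least $3S/16$. Each is a deviation of $S/8$ from the mean. The total probability is at most $3e^{-S/32}\le3\cdot2^{-rp/64}$. A union bound over sequences and guesses finishes the proof. ∎

### Proof of Theorem 1

Put
$$f=\lceil\log F(n)\rceil+8,\qquad M=f+r,\qquad k=\big\lceil\sqrt{nM\log n}\,\big\rceil .$$
As $M=O(\log(nF(n)))$, it suffices to prove $\log B(n)\ge n-O(k)$. We may assume that $n$ is large, $B(n)$ is finite, and $k\le n$. In particular $M\le k/\log n$.

*Exceptional pairs.* A *mask* is a pair of numbers in $[0,2^n)$ with at most $4n/k$ one bits in total. Let $\Pi$ be the set of probes of spread at most $k$ whose $r$ pairs are combinations of some $M$ common masks with coefficients in $\{-1,0,1\}$. Then $|\Pi|\le2^H$, where
$$H=(4nM/k)\log(2n+1)+2rM=O(k).$$
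Choose the least $p$ with $rp/128\ge H+9$, so that $rp=O(k)$.

Declare $(x,y)$ exceptional if the event of Lemma 4.1 occurs for some probe in $\Pi$, either at $(x,y)$ or at $(y,x)$. There are at most $6\cdot2^{-9}\cdot4^n<4^n/64$ such pairs. Take $G$ from Lemma 3.3. Then $k\le c_{xy}(G)\le k+f$.

*Finding a probe in $G$.* A *class* is a maximal set of factor positions carrying the same non-constant column. Fewer than $k/2$ classes have more than $4n/k$ positions. At least $k/4$ of the others meet the same factor, say $x$. The *root* of such a class is its lowest position in $x$.

Order these classes by root and keep every fifth. The remaining ones contain at least $k/(40M)$ disjoint runs of $M$ consecutive classes. In one run the roots span at most $40Mn/k\le k$ positions.

Fix the values of all classes outside this run in the most frequent way. At least $2^{k-(k+f-M)}=2^r$ elements of $G$ remain. Regard them as strings in $\{0,1\}^M$, with coordinates ordered by root.

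Descend their binary trie, always entering a child with the most leaves. Each branching retains at least half of the leaves, so we pass at least $r$ branchings before reaching an element $(x,y)$. At each of $r$ branchings, pick an element $(x+a_h,y+b_h)$ on the other side. Then $v_2(a_h)$ is the root of the class at that branching. Hence the pairs $(a_h,b_h)$ form a probe in $\Pi$, with the classes of the run as masks.

Since $(x,y)$ is not exceptional, these $r$ rows already have more than $n-k-4-40rp$ distinct product columns. At most two distinct columns are constant, so $c_z(G)\ge n-O(k)$. Finally,
$$\log B(n)\ge c_z(G)-k-8\ge n-O(k).\qquad∎$$

### Proof of Lemma 4.2

*Detecting equal bits.* For every nonempty open subset $O$ of a torus, there is a nonnegative trigonometric polynomial of mean 1 that is bounded below by a constant greater than 1 outside $O$. To obtain one, take a continuous function with values in $[1,2]$ that equals 2 outside $O$ and has mean below 2. Approximate it uniformly and normalize.

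For an integer $z$, put $\xi_j=z/2^{j+1}\bmod1$. Suppose bits $j'<j$ of $z$ are equal, and let $g=j-j'$. Then
$$(\xi_j,\xi_{j'})\notin(0,\tfrac12)\times(\tfrac12,1),\qquad \xi_j\notin(2^{-g-1},2^{-g}).$$
Fix a polynomial for the first open set, of degree at most $D_0$ in each variable, and use it when $2^g>D_0$. For each of the finitely many remaining $g$, use a univariate polynomial for the second set.

We obtain functions $\psi_{j',j}(z)\ge0$ that are at least $1+\gamma$ when the two bits are equal. Their polynomials have constant coefficient 1, degree at most $D$ in each variable, and coefficients of total absolute value at most $A$. Here $\gamma>0$, $D$ and $A$ are absolute constants. Fix an integer $L$ with $2^L>D$.

*Good numbers.* Put
$$p=\left\lceil\frac{\delta n+1}{\log(1+\gamma)}\right\rceil,\qquad \ell=\lceil\log(8/\varepsilon)\rceil .$$
A *frequency* is a nonzero number $\theta=\sum_{0\le j<2n}\mu_j2^{-j-1}$ with integers $|\mu_j|\le D$, at most $2p$ of them nonzero. Write it as $u/2^h$ with $u$ odd. There are $2^{O(\delta\log(1/\delta))n}$ frequencies.

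Call $y$ *good* if, for every frequency, the $n$-bit string $uy\bmod2^n$ has at most $m/2$ windows of $\ell$ consecutive equal bits. For a fixed frequency and uniform $y$, this string is uniform. The expected number of such windows is at most $n2^{1-\ell}\le m/4$, so the probability of failure is at most $\exp(-\varepsilon^2n/(8\ell^2))$. For small enough $\delta$, all but $o(2^n)$ numbers are good.

*A large Fourier coefficient.* Suppose the conclusion fails for a good $y$, with $n$ large. Then $[i_-+L,\ i_++n-1]$ contains at least $(\varepsilon n-L)/2$ disjoint pairs of equal columns. For small $\delta$ we can greedily choose $p$ of them so that positions in different pairs are at least $L$ apart.

Let $Q\supseteq X$ be the set of all $2^{|I|}$ numbers with the prescribed bits outside $I$. Taking the product over the chosen pairs,
$$\mathbb E_{x\in Q}\prod\psi_{j',j}(xy)\ \ge\ 2^{-\delta n}(1+\gamma)^p\ \ge\ 2 .$$
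Expand the product. The term with all multipliers $\mu_j$ zero contributes 1. Hence some other term, with $\theta=\sum\mu_j2^{-j-1}$, satisfies
$$\prod_{i\in I}\big|\cos(\pi2^i\theta y)\big|=\Big|\mathbb E_{x\in Q}\exp(2\pi\sqrt{-1}\,\theta xy)\Big|\ \ge\ A^{-p}.\tag{2}$$

Let $j$ be the largest position with $\mu_j\ne0$. By the choice of $D_0$ and $L$, every other such position $j^*$ satisfies $2^{j-j^*}>|\mu_j|$. Therefore $\theta=u/2^h$ with $u$ odd and $h=j+1-v_2(\mu_j)$. In particular, $\theta$ is a frequency and $i_-<h\le i_++n$.

At least $m-\ell$ elements $i\in I$ satisfy $\ell\le h-i\le n$. If $h\le n$, they are found among the $m$ smallest elements, and otherwise among the $m$ largest. For such $i$, the first $\ell$ fractional digits of $2^i\theta y$ are bits $h-i-1,\dots,h-i-\ell$ of $uy$.

Since $y$ is good, these digits are not all equal for at least $m/2-\ell$ values of $i$. The left side of (2) is thus at most $\cos(\pi2^{-\ell})^{m/2-\ell}$. As $p=O(\delta n)$, this contradicts (2) when $\delta$ is small in terms of $\varepsilon$. ∎

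### Proof of Theorem 2

Let $\varepsilon$ be a sufficiently small absolute constant, and take $\delta$ and $m$ from Lemma 4.2. All constants hidden in $O(\varepsilon n)$ below are absolute, and $n$ is large.

*Exceptional pairs.* Call $(x,y)$ *degenerate* if flipping at most $n/1000$ of its bits gives a pair $(x+a,y+b)$ such that $\Delta=ay+bx+ab$ satisfies one of the following:

- (i) $v_2(a)<n/10$ and $2^{\lceil n/5\rceil}$ divides $\Delta$;
- (ii) $|a|\ge2^{0.899n}$ and $|\Delta|<2^{1.8n+1}$.

There are at most $\sum_{w\le n/1000}\binom{2n}{w}2^w\le2^{n/50}$ possible pairs $(a,b)$. For fixed $a,b,x$, each condition holds for a fraction $O(2^{-0.099n})$ of all $y$. Hence $o(4^n)$ pairs are degenerate.

Declare a pair exceptional if it is degenerate in either order, or if one of its components lacks the property of Lemma 4.2.

Suppose $F(n),B(n)\le2^{\delta n-8}$, and put $k=\lceil3n/2\rceil$. Lemma 3.3 gives a set $G$ of $2^k$ non-exceptional pairs with
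$$c_{xy}(G),\ c_z(G)\le k+\delta n .\tag{3}$$
We show that $G$ contains a degenerate pair.

*Most factor positions lie in small classes.* Define classes as in the proof of Theorem 1. Let $q$ be the number of one-element classes. Let $T$ be the number of factor positions that are constant or lie in classes of size at least 3. Then
$$3n/2\le c_{xy}(G)\le q+(2n-q-T)/2+T/3 ,$$
so $q\ge n+T/3$. By symmetry, assume that the positions of $x$ forming one-element classes make up a set $I_0$ with $|I_0|\ge n/2+T/6$.

For $I\subseteq I_0$, fix all other classes in the most frequent way. This leaves a set $G_I$ of at least $2^{|I|-\delta n}$ pairs, with constant $y$ and with $x$ varying only within $I$. Lemma 4.2 applies to $G_I$ whenever $|I|\ge2m$.

Let $i_-$ and $i_+$ be the $m$-th smallest and $m$-th largest elements of $I_0$. Applying the lemma to $I_0$ and using (3), we get
$$n/2+T/6-2m\ \le\ i_+-i_-\ \le\ n/2+O(\varepsilon n).\tag{4}$$
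In particular, $T=O(\varepsilon n)$.

*The ends of the product are almost fixed.* Let $I_1=I_0\cap[i_-,i_+]$, so $|I_1|\ge n/2-2m$. By Lemma 4.2, the products over $G_{I_1}$ have at least $3n/2-O(\varepsilon n)$ distinct columns.

Call a product position *outer* if it is below $i_-$ or above $i_++n$. Products over $G_{I_1}$ agree modulo $2^{i_-}$ and differ by less than $2^{i_++n+1}$. Their outer bits therefore take at most two joint values, and they form at most four distinct columns.

It follows that at least $3n/2-O(\varepsilon n)$ distinct product columns of $G$ differ from every outer column. By (3), $G$ has only $O(\varepsilon n)$ distinct outer columns.

Hence the outer bits are constant on a subset $G'\subseteq G$ with $|G'|>2^{c_{xy}(G)-M}$, for some integer $M=O(\varepsilon n)$. By the pigeonhole principle, for any $M$ classes there are two distinct elements of $G'$ that differ only on these classes.

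*The contradiction.* For small $\varepsilon$ we have $2M\le n/1000$ and $T+2M\le\lfloor n/10\rfloor$. Also, (4) implies $i_-\ge n/5$ or $i_+\le4n/5$.

If $i_-\ge n/5$, choose $M$ classes of size at most 2, each containing a position of $x$ below $n/10$. The two resulting elements of $G'$ witness (i).

If $i_+\le4n/5$, choose such classes each containing a position of $x$ at or above $0.9n$. Now $a$ is a signed sum of at most $2M$ distinct powers of two, the largest being at least $2^{0.9n}$. So $|a|\ge2^{0.9n-2M}\ge2^{0.899n}$. The two products agree above position $i_++n$, which gives (ii).

In both cases $G$ contains an exceptional pair. Therefore $\max\{F(n),B(n)\}>2^{\delta n-8}$, and we may take $c=\delta/2$. ∎

### Proof of Lemma 5.1

Introduce one relation for each control state. Its arguments are the three lists, the three cursors (as suffixes of the lists), and two ground stacks for each work tape. Its body has one disjunct for each outcome of the instruction. A disjunct consists of `fresh` declarations, equalities, and a final call for the next state.

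For a cursor $c$, reading and advancing become, respectively,
$$\bigvee_{b\in\{0,1\}}\big(\mathtt{fresh}\ w.\ c\equiv\mathrm{Cons}(b,w)\wedge q_b(\dots)\big),$$
$$\big(c\equiv\mathrm{Nil}\wedge q'(\dots)\big)\vee\big(\mathtt{fresh}\ h\ w.\ c\equiv\mathrm{Cons}(h,w)\wedge q''(\dots,w,\dots)\big).$$
Acceptance and rejection become a true and a false equality.

The calls correspond to the nodes of the run tree, so $d=O(S)$. Answers are ground because an accepting run has inspected everything. They are unique because different branches disagree on an inspected bit or list end.

In $O(1)$ steps of bounded height, a disjunct either stops or becomes the task for its final call, with no $\otimes$ left above that task. By (1), $t$ is therefore at most $O(d)$ plus twice the sum of $\min\{d(s_1),d(s_2)\}$ over all executed disjunctions. Each step lies on the smaller side of at most $\log d$ of them, because the number of steps at least doubles at each such disjunction. Hence $t=O(d\log(2d))$. ∎

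### Proof of Theorem 3

By Lemma 5.1 it suffices to construct a checker and bound its run trees. Below, "polynomial" means polynomial in $\log N$.

*Lengths.* Without reading any bits, advance along $x$ and then along $y$, advancing along $z$ in step. Reject as soon as their lengths $p,q,\nu$ cannot satisfy $p,q\ge1$ and $p+q-1\le\nu\le p+q$.

*Powers of two.* Read $x$ and $y$ up to their first 1, rejecting if there is none. Check that $z$ starts with as many zeros as were passed in total, rejecting at the first mismatch. From now on, ignore these zeros.

These two phases have polynomial run trees in both directions. After renaming and possibly exchanging the factors, we may assume that $x$ and $y$ are odd, $p\le q$, and $p+q-1\le\nu\le p+q$. Also $\nu\le\log N+2$. Put
$$f=\lfloor\varphi\nu\rfloor,\qquad k=\lceil(\nu-f)/2\rceil .$$
Since $\varphi\le1/3$, we have $f\le k$.

*Case $p\le k$.* Read all of $x$. For $i=0,\dots,q-1$, read bit $i$ of $y$ and of $z$, and reject unless $xy\equiv z\pmod{2^{i+1}}$. Then compare the remaining bits of $z$ with those of $xy$, one at a time.

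Forwards, at most one value of each bit of $z$ survives its check. Backwards, there are at most $2^k$ values of $x$, and since $x$ is odd, at most one value of each bit of $y$ survives. The run tree is polynomial forwards, and at most $2^k$ times a polynomial backwards.

*Case $p>k$.* Read $x_0=x\bmod2^k$. Read $y_0=y\bmod2^k$ and the low $k$ bits of $z$ in step, as above. Then read the next $f$ bits of $z$.

Write $x=x_0+2^kx_1$ and $y=y_0+2^ky_1$. Because $f\le k$, the condition $xy\equiv z\pmod{2^{k+f}}$ is the linear congruence
$$y_0x_1+x_0y_1\equiv(z-x_0y_0)/2^k\pmod{2^f}.$$
List its solutions in the box $0\le x_1<2^{p-k}$, $0\le y_1<2^{q-k}$ on a work tape. Integer linear feasibility in a fixed number of variables is decidable in polynomial time [9]. Bisecting the box therefore lists all $\Lambda$ solutions in $\Lambda+1$ times a polynomial number of steps.

Each solution gives a candidate triple $(x,y,xy)$. Read the remaining bits of the arguments one at a time, deleting the candidates that disagree and rejecting when none is left. After any given number of reads, the lists on different branches are disjoint. So this part of the run tree also has size at most $\Lambda+1$ times a polynomial.

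Forwards, at most $2^f$ branches reach the congruence. Their lists are disjoint subsets of a box with $2^{p+q-2k}\le2^{f+1}$ points. The total is at most $2^f$ times a polynomial.

Backwards, at most $2^k$ branches reach the congruence. Their candidates are distinct pairs of positive integers whose product is below $2^{\nu+1}$ and congruent to $z$ modulo $2^{k+f}$. There are at most $2^{\nu+1-k-f}\le2^{k+1}$ such products, and each has $N^{o(1)}$ divisors [6, Theorem 315]. The total is at most $2^kN^{o(1)}$.

In both cases, the checker finally accepts iff all three lists end in 1 and $xy=z$. No correct triple is rejected earlier. Since $2^f=O(N^\varphi)$ and $2^k=O(N^{(1-\varphi)/2})$, Lemma 5.1 gives the stated bounds. ∎
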